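\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\def\F{\mathcal F}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\uw{\underline w}

\begin{document}

\title{\textbf{Repeated Static Monopoly With Multiple Varieties: Counterexamples and a Short Proof of a Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Buehler, Eschenbaum, and Lenhard state that a monopolist without commitment earns the repeated static monopoly profit in every equilibrium whenever static monopoly prices leave no trading-up opportunities. This statement is false for two durable, two rental, and mixed varieties, and even for one rental variety. I give a short proof of a corrected version. With one variety, the conclusion holds for a durable, under positive selection, and for a rental if the discounted number of periods is below two. With two varieties, it holds in the corresponding cases if lotteries do not raise static profit. For mixed varieties and for positive selection, I also require the two monopoly prices to be equal.
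\end{abstract}

\section{Introduction}

A monopolist who cannot commit to future prices is usually expected to earn less than one who can. As Coase (1972) observed, the seller of a durable good is tempted to serve tomorrow the buyers who refuse today, and buyers respond by waiting. The loss can disappear when buyers have an outside option that ends the game (Board and Pycia, 2014) or when non-buyers cannot return (Tirole, 2016).

Buehler, Eschenbaum, and Lenhard (2021; henceforth BEL) propose a common explanation. Their main result, Proposition~1, concerns markets in which static monopoly prices leave no buyer able to move to an option that she values more. It asserts that, in every Perfect Bayesian Equilibrium (PBE), the seller cannot improve on repeating these prices and earns exactly the repeated static monopoly profit. \emph{This assertion is false, so it has no proof at full strength.} The present paper proves its conclusion under additional assumptions.

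BEL's own first example shows the difficulty. Two rental varieties $a$ and $b$ are offered for two periods, and values are uniform on the line $v_a+v_b=1$. At the static monopoly prices $(1/2,1/2)$ every type rents her favorite variety, so nobody can be traded up. Suppose this happens in the first period and the buyer rents $a$. The seller now knows that $v_a$ is uniform on $[1/2,1]$. At prices $(5/8,3/8)$, types above $5/8$ keep $a$ and the others switch to $b$. Expected revenue is
\[
\frac34\cdot\frac58+\frac14\cdot\frac38=\frac9{16}>\frac12 .
\]
The seller gains by trading some types \emph{down}.

The paper has three results. \emph{First}, equilibrium profit per period lies between two static benchmarks. It is at most the profit from the best menu of lotteries. It is at least the profit from any prices that leave no trading-up opportunities, provided the buyer starts outside the market and either all varieties are durable, or all are rentals and the discounted number of periods is below two. With equal prices, there are similar bounds for mixed varieties (again below two periods) and for positive selection. \emph{Second}, BEL's conclusion follows when the benchmarks coincide. For one durable, and for positive selection with one variety, this needs no assumption beyond theirs. \emph{Third}, examples show that every equilibrium can yield more than the repeated static profit when lotteries are profitable, and that a rental monopolist can earn nothing when the horizon is infinite and the discount factor is at least $1/2$.

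The proof needs no skimming property, no ordering of consumption paths, and no description of equilibrium play. It uses none of BEL's results and allows both players to randomize. The upper bound comes from averaging over time, and each lower bound comes from a simple deviation by the seller.

Most ingredients have antecedents. The averaging argument is that of Baron and Besanko (1984); see also Devanur, Peres, and Sivan (2015). The optimality of a posted price for one good is due to Myerson (1981) and Riley and Zeckhauser (1983). The lower bound for two durables is due to Nava and Schiraldi (2019). I prove it by following two extreme types, adapting the argument that the lowest type earns no rent (Fudenberg, Levine, and Tirole, 1985; Gul, Sonnenschein, and Wilson, 1986; Board and Pycia, 2014). The one-variety result under positive selection is Tirole's (2016). The bound for rentals improves a uniform profit floor by surplus accounting, as Whitmeyer (2026, Lemma~3.1) does for durable goods. The first two counterexamples rest on forces known from problems with commitment: lotteries are profitable on a Hotelling line (Balestrieri, Izmalkov, and Le\~ao, 2021), and delay can be profitable with two products (Rochet and Thanassoulis, 2019). The third is the known zero-revenue equilibrium of repeated sales (Devanur, Peres, and Sivan, 2015; Immorlica et al., 2017), an extreme form of the ratchet effect in Hart and Tirole (1988).

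Section~\ref{sec-setup} sets out the model, Section~\ref{sec-analysis} states the bounds and the corrected theorem, and Section~\ref{sec-examples} gives the counterexamples. Section~\ref{sec-conclusion} lists what remains open. All proofs are in the Appendix.

\section{Setup}\label{sec-setup}

The model is BEL's. A seller with zero cost faces one buyer in periods $t=1,\dots,T$, where $T\le\infty$. Both are risk neutral and discount by $\delta\in[0,1)$. Write $\Delta^t=\sum_{\tau=t}^T\delta^{\tau-t}$ and $\Delta=\Delta^1$ for the discounted number of periods. The buyer's per-period values $v=(v_a,v_b)$ are private and fixed. They are drawn from an atomless measure $\F$ with convex support $V\subseteq[0,1]^2$.

The set $I$ of accessible varieties is $\{a\}$ or $\{a,b\}$. In each period the buyer consumes one of them or takes the outside option $o$, which is worth zero. A \emph{durable} is paid for once and kept until the end. After consuming a \emph{rental}, the buyer can move to any state in $I\cup\{o\}$. Varieties are \emph{mixed} if there is one of each kind. There are two cases for the initial state $x^0$. Either $x^0=o$, and every variety in $I$ can be reached from $o$; or there is \emph{positive selection}, meaning that $x^0$ is a rental and $o$ is absorbing. BEL also allow other transition rules, which I do not consider.

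\subsection{Prices, histories, and solution concept}

In each period the seller posts $p\in[\psi,1]^I$, where $\psi<0$. Prices are quoted per period, so a durable bought in period $t$ costs $p_i\Delta^t$.\footnote{This convention makes BEL's monopoly strategy feasible when $p_i^m\Delta^t>1$. The counterexamples also work if the bounds apply to the lump sum.} A price profile is \emph{uniform} if all its coordinates are equal, which is automatic with one variety. Let
\[
u_p(v)=\max_{i\in I}(v_i-p_i),\qquad w(v)=\max_{i\in I}v_i,\qquad \uw=\min_{v\in V}w(v).
\]

A history records past prices and choices. Strategies are measurable and may be mixed. In a PBE, the seller and every buyer type act optimally at every history. The seller's belief is a probability measure on $V$. It is unaffected by the seller's own prices and follows Bayes' rule after any choice to which it assigns positive probability. Let $\Pi(h)$ be expected discounted profit from history $h$ onward, and let $\Pi$ be its initial value. Posting zero forever shows that $\Pi(h)\ge0$.

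\subsection{Trading-up opportunities}

Let $\pi(p)$ be profit in the static game, with ties resolved first in the seller's favor and then in favor of the higher-valued state. Let $p^m$ maximize $\pi$. No tie-breaking rule is imposed in the dynamic game.

\begin{definition}[\textbf{No trading-up opportunities}]
A profile $p$ belongs to $\Omega$ if, after the static choices at $p$, almost no type can move to a state that she values strictly more.
\end{definition}

Under BEL's \emph{monopoly strategies}, the seller always posts $p^m$ and the buyer makes her static choice. These strategies yield $\pi(p^m)\Delta$. BEL's assertion is that $p^m\in\Omega$ implies, in any PBE, that (i) the seller cannot earn more than this amount and (ii) $\Pi=\pi(p^m)\Delta$.\footnote{In the December 2021 draft by Buehler and Eschenbaum, the result is Proposition~2, and (i) is written as $\Pi\le\pi(p^m)\Delta$.}

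Only the following consequences of $p\in\Omega$ will be needed.

\begin{lemma}[\textbf{Market clearing}]\label{lem-static}
Let $x^0=o$, $p\in\Omega$, and $\pi(p)>0$. Then $u_p\ge0$ on $V$. If, in addition, $p$ is uniform or all varieties are rentals, then $\pi(p)\le\uw$.
\end{lemma}

\section{Analysis}\label{sec-analysis}

I first bound equilibrium profit from above and below, and then compare the bounds.

\subsection{Profit}

A \emph{lottery menu} assigns to each type, measurably, a payment $\rho(v)$ and probabilities $q(v)=(q_i(v))_{i\in I}$ with sum at most one, such that
\begin{equation}\label{eq-menu}
q(v)\cdot v-\rho(v)\ \ge\ \max\{0,\ q(v')\cdot v-\rho(v')\}\qquad\text{for all }v,v'\in V.
\end{equation}
Let $\pi^L$ be the supremum of $\E\rho$ over all lottery menus. Posted prices are a special case, so $\pi^L\ge\pi(p^m)$.

\begin{lemma}[\textbf{Upper bound}]\label{lem-upper}
In any PBE, $\Pi\le\pi^L\Delta$. With one variety, $\pi^L=\pi(p^m)$.
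\end{lemma}

The reason is that a consumption path acts as a lottery whose probabilities are discounted shares of time.

\begin{lemma}[\textbf{Lower bounds}]\label{lem-lower}
The following hold in any PBE.
\begin{itemize}
\item[(P)] Under positive selection, $\Pi\ge\pi(p)\Delta$ for every uniform $p$.
\item[(R)] If $x^0=o$ and $\Delta<2$, then $\Pi\ge\uw\Delta$.
\item[(D)] If $x^0=o$ and all varieties are durable, then $\Pi\ge\pi(p)\Delta$ for every $p$ with $u_p\ge0$ on $V$.
\end{itemize}
\end{lemma}

In each case the seller can make an offer that the relevant types will not refuse. The condition $\Delta<2$ says that the present period outweighs all later ones. It holds if $T=2$ or $\delta<1/2$.

\subsection{Pricing without trading-up opportunities}

\begin{proposition}[\textbf{Repeated static monopoly, corrected}]\label{prop-main}
Let $p^m\in\Omega$. If two varieties are accessible, assume that $\pi^L=\pi(p^m)$. Suppose that one of the following holds:
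\begin{itemize}
\item[(P)] there is positive selection and $p^m$ is uniform;
\item[(R)] $x^0=o$, $\Delta<2$, and either all varieties are rentals or $p^m$ is uniform;
\item[(D)] $x^0=o$ and all varieties are durable.
\end{itemize}
Then, in any PBE, (i) no strategy earns the seller more than the profit from the monopoly strategies, and (ii) $\Pi=\pi(p^m)\Delta$.
\end{proposition}

Cases (P) and (D) allow any $\delta$ and $T$. The proposition concerns profit; it does not assert that a PBE exists or that equilibrium prices are unique.

Like $p^m\in\Omega$, the condition $\pi^L=\pi(p^m)$ is static. It holds, for instance, if $v_b=\gamma v_a$ on $V$ for some $\gamma\in[0,1]$, or if $v_b$ is a positive constant (Appendix~\ref{app-upper}). In the latter case with two durables, some monopoly price always lies in $\Omega$, which gives a counterpart of the result of Board and Pycia (2014).

\subsection{Pricing with trading-up opportunities}

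Lemmas~\ref{lem-static} and~\ref{lem-lower} do not require $p^m\in\Omega$. They show that $\Pi\ge\pi(p)\Delta$ for every $p\in\Omega$, provided $x^0=o$ and either all varieties are durable, or all are rentals and $\Delta<2$. For these settings, this is the profit bound in BEL's Proposition~2(ii). Example~\ref{ex-zero} shows that the bound fails in general.

\section{Examples}\label{sec-examples}

In all three examples, $x^0=o$. The first two contradict both parts of BEL's assertion. They satisfy every assumption of Proposition~\ref{prop-main} except $\pi^L=\pi(p^m)$, which therefore cannot be dropped in case (R) or (D).

\begin{example}[\textbf{Trading down}; $T=2$]\label{ex-line}
Let $v$ be uniform on $\{v\in[0,1]^2:v_a+v_b=1\}$, and let $0<\delta\le1/3$. With two rentals or with mixed varieties, $p^m=(1/2,1/2)\in\Omega$. A PBE exists, and every PBE has $\Pi\ge\pi(p^m)\Delta+\delta/72$.
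\end{example}

\begin{example}[\textbf{Profitable delay}; $T=2$]\label{ex-durable}
With two durables and $\delta=1/2$, there is a distribution with a density and convex support such that $p^m\in\Omega$, a PBE exists, and every PBE has $\Pi>\pi(p^m)\Delta$.
\end{example}

The first part of BEL's proof concludes that profit is maximal because no type can be traded up from the static outcome. This overlooks two ways to earn more. The seller may move types to a less valuable option, as in Example~\ref{ex-line}, or keep them from buying a cheap durable in the first place, as in Example~\ref{ex-durable}.

\begin{example}[\textbf{Zero profit}; $T=\infty$]\label{ex-zero}
If all varieties are rentals and $\delta\ge1/2$, then for every $\F$ there is a PBE with $\Pi=0$.
\end{example}

With one rental and $v_a$ uniform on $[1/2,1]$, we have $p^m=1/2\in\Omega$ and $\pi^L=\pi(p^m)=1/2$. Hence, for an infinite horizon, the restriction $\Delta<2$ in case (R) is sharp. With $v_a$ uniform on $[1/4,1]$, we have $p^m\notin\Omega$, while the price $1/4$ lies in $\Omega$ and earns $1/4$. This contradicts BEL's Proposition~2(ii). Their argument for myopic behavior holds continuation values fixed while the posted price varies. Here, accepting any positive price destroys the buyer's continuation value.

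\section{Conclusion}\label{sec-conclusion}

The absence of trading-up opportunities does not by itself determine equilibrium profit. The seller may earn more by using time as a substitute for lotteries, or less because a renter fears revealing her value. Under the assumptions of Proposition~\ref{prop-main}, neither happens.

I have not determined whether case (R) extends to finite horizons with $\Delta\ge2$, or whether uniform prices are needed for mixed varieties and under positive selection. BEL's other statements on pricing dynamics and their result on transitional games are not treated here.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balestrieri, F., S. Izmalkov, and J. Le\~ao (2021). The market for surprises: Selling substitute goods through lotteries. \emph{Journal of the European Economic Association} 19, 509--535.
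\item Baron, D. and D. Besanko (1984). Regulation and information in a continuing relationship. \emph{Information Economics and Policy} 1, 267--302.
\item Board, S. and M. Pycia (2014). Outside options and the failure of the Coase conjecture. \emph{American Economic Review} 104, 656--671.
\item Buehler, S., N. Eschenbaum, and S. Lenhard (2021). Dynamic monopoly pricing with multiple varieties: Trading up. arXiv:2108.07146. Numbering follows the revised, three-author version.
\item Coase, R. (1972). Durability and monopoly. \emph{Journal of Law and Economics} 15, 143--149.
\item Devanur, N., Y. Peres, and B. Sivan (2015). Perfect Bayesian equilibria in repeated sales. \emph{ACM-SIAM Symposium on Discrete Algorithms}.
\item Fudenberg, D., D. Levine, and J. Tirole (1985). Infinite-horizon models of bargaining with one-sided incomplete information. In A. Roth (ed.), \emph{Game-Theoretic Models of Bargaining}. Cambridge University Press.
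\item Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.
\item Gul, F., H. Sonnenschein, and R. Wilson (1986). Foundations of dynamic monopoly and the Coase conjecture. \emph{Journal of Economic Theory} 39, 155--190.
\item Hart, O. and J. Tirole (1988). Contract renegotiation and Coasian dynamics. \emph{Review of Economic Studies} 55, 509--540.
\item Hart, S. and P. Reny (2015). Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics} 10, 893--922.
\item Immorlica, N., B. Lucier, E. Pountourakis, and S. Taggart (2017). Repeated sales with multiple strategic buyers. \emph{ACM Conference on Economics and Computation}.
\item Kuratowski, K. and C. Ryll-Nardzewski (1965). A general theorem on selectors. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences} 13, 397--403.
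\item Myerson, R. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
\item Nava, F. and P. Schiraldi (2019). Differentiated durable goods monopoly: A robust Coase conjecture. \emph{American Economic Review} 109, 1930--1968.
\item Riley, J. and R. Zeckhauser (1983). Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics} 98, 267--289.
\item Rochet, J.-C. and J. Thanassoulis (2019). Intertemporal price discrimination with two products. \emph{RAND Journal of Economics} 50, 951--973.
\item Tirole, J. (2016). From bottom of the barrel to cream of the crop: Sequential screening with positive selection. \emph{Econometrica} 84, 1291--1343.
\item Whitmeyer, M. (2026). More goods means more commitment. arXiv:2610.18581.
\end{list}}

\appendix
\section{Proofs}

Write $d(v)=v_a-v_b$. Ties are handled by scaling prices, a standard device (see Hart and Reny, 2015). Let $p'=(1-\eps)p+\eps(k,k)$ with $0<\eps<1$ and $k\in[\psi,1]$. Suppose $i$ maximizes $v_i-p_i$ and $j$ maximizes $v_j-p'_j$. Adding the two optimality inequalities gives $p_j\ge p_i$, so
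\begin{equation}\label{eq-ties}
p'_j\ \ge\ (1-\eps)p_i+\eps k .
\end{equation}

\subsection{Proof of Lemma~\ref{lem-static}}

Since $\pi(p)>0$, some type has $w>0$. By convexity, such types form a dense, relatively open subset of $V$. Almost all of them buy, because $p\in\Omega$. Hence every nonempty relatively open subset of $V$ contains a positive mass of purchasers, and $u_p\ge0$ on $V$ by continuity. For the same reason, if almost all purchasers pay the same price $r$, then $\pi(p)\le r\le\uw$.

It remains to exclude that two rentals are both sold, at prices $p_a<p_b$, say. Almost all buyers of $a$ would have $d\ge0$, and all buyers of $b$ would have $d\le p_a-p_b$. By convexity, a positive mass of types would then satisfy $p_a-p_b<d<0$. These types value $b$ most but do not buy it, contradicting $p\in\Omega$. \qed

\subsection{Proof of Lemma~\ref{lem-upper}}\label{app-upper}

Let $\Delta q(v)$ and $\Delta\rho(v)$ be the expected discounted consumption and payment of type $v$ in the PBE. She can copy any other type's strategy or always choose $o$, so \eqref{eq-menu} holds. Thus $\Pi=\Delta\,\E\rho\le\pi^L\Delta$.

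Now take a menu for one good with bounded value $y(v)$, and let $U(v)=q(v)y(v)-\rho(v)$. The function $K(s)=\sup_v\{sy(v)-U(v)\}$ is convex and Lipschitz. By \eqref{eq-menu}, $K(0)\le0$ and $K(q(v))=\rho(v)$. Hence $y(v)$ is a subgradient of $K$ at $q(v)$, and $K'\le y(v)$ almost everywhere on $[0,q(v)]$. Therefore
\[
\rho(v)\le\int_0^{q(v)}K'(s)\,ds\le\int_0^1\max\{K'(s),0\}\,\mathbf 1\{y(v)\ge K'(s)\}\,ds .
\]
Taking expectations gives $\E\rho\le\sup_{r\ge0}r\,\F(y\ge r)$. For $y=v_a$, the right side is $\pi(p^m)$. \qed

\medskip
The last inequality also covers the two cases mentioned after Proposition~\ref{prop-main}. If $v_b=\gamma v_a$, apply it to $y=v_a$ and the probability $q_a+\gamma q_b$; a uniform price attains the bound. If $v_b\equiv k>0$, apply it to $y=v_a-k$, the probability $q_a$, and the payment $\rho-k(q_a+q_b)$. This gives $\E\rho\le k+\sup_{r\ge0}r\,\F(v_a\ge k+r)$, which is attained at market-clearing prices $(k+r,k)$.

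\subsection{Proof of Lemma~\ref{lem-lower}}

\textbf{(P)} Let the seller always post the uniform price $r\ge0$. A type with $w(v)>r$ never chooses $o$, which yields zero forever, because buying her favorite variety yields more. Hence $\Pi\ge r\,\F(w>r)\Delta$. If $p_a>0$, let $r\uparrow p_a$. If $p_a\le0$, then $\pi(p)\le0\le\Pi$.

\medskip\noindent
\textbf{(R)} Consider the histories at which the buyer owns no durable. Let $\eta\in[0,\uw]$ be the least number such that $\Pi(h)\ge(\uw-\eta)\Delta^t$ at every such history $h$, where $t$ is its date. Fix one, and put $\theta=\Delta^t-1<1$, the discounted weight of the later periods. Let the seller post the uniform price $r=\uw-\theta\eta-\eps$, which is feasible for small $\eps>0$.

Buying her favorite variety gives the buyer a total payoff of at least $w(v)-r$. Suppose she chooses $o$ with positive probability, and let $\bar w\ge\uw$ be the posterior mean of $w$ after this choice. Her expected continuation payoff is surplus minus profit. Averaging her optimality condition therefore gives
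\[
\bar w-r\ \le\ \theta(\bar w-\uw+\eta)\ \le\ \bar w-\uw+\theta\eta\ =\ \bar w-r-\eps,
\]
a contradiction. So she buys.

A rental brings the seller at least $r+\theta(\uw-\eta)$. A durable brings $r+\theta r\ge r+\theta(\uw-\eta-\eps)$. Letting $\eps\to0$ yields $\Pi(h)\ge\uw\Delta^t-2\theta\eta$. Since $2\theta/\Delta^t\le2-2/\Delta$, minimality gives $\eta\le(2-2/\Delta)\eta$. As $\Delta<2$, we get $\eta=0$.

\medskip\noindent
\textbf{(D)} The proof is written for two varieties. For one variety, set $v_b=v_a$ and $p_b=p_a$ throughout; the deviations below keep equal prices equal.

Let $u_{p^*}\ge0$ on $V$. The convex set $V$ misses the open quadrant $\{v:v_a<p^*_a,\ v_b<p^*_b\}$. Separating the two sets gives weights $\alpha_a,\alpha_b\ge0$ with sum one such that
\[
c:=\min_{v\in V}\alpha\cdot v\ \ge\ \max\{0,\ \alpha\cdot p^*\}.
\]

Let $h$ be a period-$t$ history with no purchase so far, and let $S_h$ be the support of the seller's belief. Let $U_h(v)$ and $U_{h,p}(v)$ be type $v$'s continuation payoffs before and after $p$ is posted, divided by $\Delta^t$. They are nonnegative and uniformly bounded. They are continuous in $v$, because types can copy each other. With $h'=(h,p,o)$ and $\beta=1-1/\Delta^t\le\delta$,
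\[
U_{h,p}=\max\{u_p,\ \beta U_{h'}\}.
\]
In the last period $\beta=0$, and we set $U_{h'}=0$.

Call $(A,B)$ an \emph{extreme pair} at $h$ if $A$ maximizes and $B$ minimizes $d$ on $S_h$. For a payoff function $g$, define
\[
\Phi_{A,B}(g)=\alpha_a\,[A_a-g(A)]+\alpha_b\,[B_b-g(B)].
\]
This is the average of the prices at which $A$ would obtain $g(A)$ from $a$ and $B$ would obtain $g(B)$ from $b$. Directly from the definition, $\Phi_{A,B}(u_p)\le\alpha\cdot p$ and
\begin{equation}\label{eq-zero}
\Phi_{A,B}(0)=\alpha_a(\alpha\cdot A)+\alpha_b(\alpha\cdot B)+\alpha_a\alpha_b\,[d(A)-d(B)]\ \ge\ c .
\end{equation}
Let $\eta\ge0$ be the least number such that $\Phi_{A,B}(U_h)\ge c-\eta$ for all such histories and all their extreme pairs. Fix $h$ and an extreme pair $(A,B)$.

\medskip
\emph{Step 1: If the buyer waits with positive probability at $(h,p)$, then}
\[
\Phi_{A,B}(u_p)\ \ge\ \Phi_{A,B}(U_{h,p})\ \ge\ c-\delta\eta .
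\]
The first inequality holds because $u_p\le U_{h,p}$. By Bayes' rule and continuity, $S_{h'}\subseteq S_h$ and $U_{h,p}=\beta U_{h'}$ on $S_{h'}$. If $A\in S_{h'}$, put $A'=A$. Otherwise, let $A'$ maximize $d$ on $S_{h'}$. In that case almost all types near $A$ buy, so $U_{h,p}(A)=u_p(A)$. Since $v_a-u_p(v)=\min\{p_a,\,p_b+d(v)\}$ is nondecreasing in $d(v)$,
\[
A_a-U_{h,p}(A)\ \ge\ A'_a-u_p(A')\ \ge\ A'_a-U_{h,p}(A').
\]
Choose $B'$ symmetrically. Then $(A',B')$ is an extreme pair at $h'$, and \eqref{eq-zero} gives
\begin{align*}
\Phi_{A,B}(U_{h,p})&\ge\Phi_{A',B'}(\beta U_{h'})\\
&=(1-\beta)\Phi_{A',B'}(0)+\beta\,\Phi_{A',B'}(U_{h'})\ \ge\ c-\delta\eta .
\end{align*}

\emph{Step 2: Every price $p$ that is optimal at $h$ satisfies $\Phi_{A,B}(U_{h,p})\ge c-\delta\eta$.}
Suppose not. By Step~1 the buyer buys almost surely, so $U_{h,p}=u_p$ on $S_h$ and $\Phi_{A,B}(u_p)<c-\delta\eta$. For small $\eps$, this strict inequality also holds at the price $(1-\eps)p+\eps(1,1)$. By Step~1 the buyer buys there too. By \eqref{eq-ties}, a type who paid $p_i$ now pays at least $\eps(1-p_i)$ more. As $p$ is optimal, almost every type must have paid $1$. But then $u_p=0$ on $S_h$, contradicting \eqref{eq-zero}.

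\medskip
\emph{Step 3: Conclusion.} The pair $(A,B)$ does not depend on $p$, and $\Phi_{A,B}$ is affine. Averaging Step~2 over the seller's equilibrium price gives $\Phi_{A,B}(U_h)\ge c-\delta\eta$. Hence $\eta\le\delta\eta$, so $\eta=0$.

Now let the seller open with $p=(1-\eps)p^*+\eps(\psi,\psi)$. Then $\Phi_{A,B}(u_p)\le\alpha\cdot p<c$, so by Step~1 the buyer buys at once. By \eqref{eq-ties}, $\Pi\ge[(1-\eps)\pi(p^*)+\eps\psi]\Delta$. Let $\eps\to0$. \qed

\subsection{Proof of Proposition~\ref{prop-main}}

Lemma~\ref{lem-upper} gives $\Pi\le\pi(p^m)\Delta$. No deviation earns more than $\Pi$, which proves (i). The reverse inequality is trivial if $\pi(p^m)=0$. Otherwise it is the corresponding part of Lemma~\ref{lem-lower}, combined with Lemma~\ref{lem-static} in cases (R) and (D). \qed

\section{Examples}

Two observations are used for $T=2$.

\emph{Last-period prices.} Whatever the belief, a profile with $u_p>0$ on $V$ is not optimal in the last period. Every type would buy and pay less than $1$, so by \eqref{eq-ties} a small move toward $(1,1)$ would raise profit.

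\emph{Existence.} Suppose a compact metric set of pairs (first-period price, continuation equilibrium) contains a pair for every price, and profit is continuous on it. A correspondence between compact metric spaces with closed graph and nonempty values has a Borel selection (Kuratowski and Ryll-Nardzewski, 1965). Play a pair that maximizes profit, and use such a selection after all other prices. This is a PBE.

\subsection{Example~\ref{ex-line}: Trading down}

Write $v=(\xi,1-\xi)$. In the mixed case, let $b$ be the durable.

\emph{Static pricing.} Consider the types in $[y,z]$, with $y<z$. At any prices, those below some $s_1$ buy $b$ and those above some $s_2$ buy $a$, where $y\le s_1\le s_2\le z$. Revenue is at most
\[
(1-s_1)(s_1-y)+s_2(z-s_2).
\]
The first term increases for $s_1<1/2$ and the second decreases for $s_2>1/2$, so the maximum has $s_1=s_2$. The maximizer $\kappa=\kappa(y,z)$ is the point of $[y,z]$ closest to $(1+y+z)/4$. The prices $(\kappa,1-\kappa)$ attain the maximum and give type $\xi$ the payoff $|\xi-\kappa|$. With ties resolved in the seller's favor, they are also optimal against a point mass at $y=z$.

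On $[0,1]$ this gives $p^m=(1/2,1/2)\in\Omega$ and $\pi(p^m)=1/2$. On $[z,1]$ with $z\le2/3$, the maximal revenue is $(1-z)/2+z^2/8$.

\emph{Profit in any PBE.} Let the seller open with the uniform price $1/2-\eps$. Since $\uw=1/2$ and $\Delta<2$, the proof of Lemma~\ref{lem-lower}(R) shows that almost every type buys. Last-period prices are nonnegative by the first observation. So the second-period payoffs $U_a(\xi)$ and $U_b(\xi)$ after renting $a$ or $b$ lie in $[0,1]$. They are also $1$-Lipschitz. The advantage of choosing $a$ over $b$ in period~1 is
\[
2(\xi-\tfrac12)+\delta\,[U_a(\xi)-U_b(\xi)]\qquad\text{or}\qquad(2+\delta)(\xi-\tfrac12)+\delta\,[U_a(\xi)-\eps]
\]
with two rentals or mixed varieties, respectively. Each expression is strictly increasing and vanishes at some $z$ with $|z-1/2|\le\delta/2\le1/6$.

The types in $[z,1]$ thus rent $a$, and in period~2 they yield $(1-z)/2+z^2/8$. From each remaining type the seller can collect at least $1/2-\eps$ per period. Hence $\Pi\ge(1/2-\eps)\Delta+\delta z^2/8$. Use $z\ge1/3$ and let $\eps\to0$.

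\emph{Existence.} Fix a first-period price $p$ and cutoffs $0\le y\le z\le1$. After $b$, $o$, and $a$, let beliefs be uniform on $[0,y]$, $[y,z]$, and $[z,1]$, respectively, with point masses for degenerate intervals. Let second-period prices be as above. The three choices then pay
\begin{align*}
g_b&=1-\xi-p_b+\delta|\xi-\kappa(0,y)|,\\
g_o&=\delta|\xi-\kappa(y,z)|,\\
g_a&=\xi-p_a+\delta|\xi-\kappa(z,1)|,
\end{align*}
except that $g_b=(1+\delta)(1-\xi-p_b)$ if $b$ is durable. Both $g_o-g_b$ and $g_a-g_o$ increase in $\xi$ at a rate of at least $1-2\delta>0$. Best responses are therefore given by cutoffs $y'\le z'$ that are continuous in $(p,y,z)$. For each $p$, Brouwer's theorem gives a fixed point, which is a continuation equilibrium. The resulting triples $(p,y,z)$ form a compact set on which profit is continuous, so a PBE exists. \qed

\subsection{Example~\ref{ex-durable}: Profitable delay}

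Measure values and prices in units of $1/300$. Let $Q_1,Q_2,Q_3$ be squares with a small side $\eps$ and the following lower left corners and weights:
\[
\begin{array}{c|ccc}
 & Q_1 & Q_2 & Q_3\\ \hline
\text{corner} & (160,60) & (0,5) & (15,4)\\
\text{weight} & 1/20 & 7/10 & 1/4
\end{array}
\]
Let $V$ be their convex hull. With probability $1-\eps$, draw a square according to the weights and then draw $v$ uniformly from it. Otherwise, draw $v$ uniformly from $V$. Note that $v_b\ge4$ on $V$. Numerical payments and payoffs below are stated up to $O(\eps)$.

\emph{Static pricing.} If $p_a\le15+\eps$, types in $Q_1\cup Q_3$ pay at most $15$ and types in $Q_2$ at most $5$, so profit is at most $8$. If $p_a>15+\eps$, types in $Q_2\cup Q_3$ do not buy $a$, and types in $Q_1$ pay at most $\min\{160,100+p_b\}$. Profit is then at most
\[
8\ \text{ if }p_b>5+\eps,\qquad 8.75\ \text{ if }4+\eps<p_b\le5+\eps,\qquad 9\ \text{ if }p_b\le4+\eps .
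\]
The prices $(104-\eps,4)$ earn $9$. Hence $\pi(p^m)=9+O(\eps)$, $p^m_a>15+\eps$, and $p^m_b\le4+\eps$.

Suppose $p^m_b=4+s$ with $s>0$. Lowering both prices by $s$ loses at most $s$ on existing purchasers. It attracts a mass of at least $(1-\eps)s/(4\eps)$ from $Q_3$, each paying at least $4$. For small $\eps$ this is a strict gain. So $p^m_b\le4$, every type buys, and $p^m\in\Omega$.

\emph{Profit in any PBE.} By the first observation, last-period prices satisfy $p_a\ge0$ and $p_b\ge4$. Since $\delta/\Delta=1/3$, waiting is worth at most $\frac13\max\{v_a,v_b-4\}$ per period. Let the seller open with $(103,\,4.1)$. Types in $Q_1$ buy $a$, as $57>\max\{55.9,\,160/3\}$. Types in $Q_2$ buy $b$, as $0.9>1/3$. Types in $Q_3$ wait, since both prices exceed their values, and the seller can then sell to them at the uniform price $15$. Thus
\[
\frac{\Pi}{\Delta}\ \ge\ \frac{103}{20}+\frac7{10}\cdot4.1+\frac13\cdot\frac{15}4-O(\eps)\ =\ 9.27-O(\eps).
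\]
For small $\eps$, this exceeds $\pi(p^m)$.

\emph{Existence.} Given a first-period price $p$ and a distribution $\sigma$ of second-period prices, let the types in
\[
W(p,\sigma)=\Big\{v\in V:\ u_p(v)<\tfrac13\int\max\{u_{p'}(v),0\}\,d\sigma(p')\Big\}
\]
wait, and let the others buy. The left side of the inequality minus the right side strictly increases in the direction $(1,1)$. As $\F$ has a density, indifferent types form a null set, and so do types with static ties. By dominated convergence, the revenue $R(p,\sigma,p')$ from offering $p'$ to $W(p,\sigma)$ is jointly continuous, with the weak topology on $\sigma$. So is total profit.

Map $\sigma$ to the set of distributions on $\arg\max_{p'}R(p,\sigma,p')$. This correspondence has a closed graph and nonempty convex values, and it maps a compact convex subset of a locally convex Hausdorff space into itself. Such a correspondence has a fixed point (Glicksberg, 1952). The pairs $(p,\sigma)$ with $\sigma$ a fixed point form a compact set.

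If $\F(W)>0$, a fixed point is a continuation equilibrium. If $\F(W)=0$, the relatively open set $W$ is empty, so $u_p\ge0$ on $V$. In that case, let waiting lead instead to a point-mass belief on a maximizer of $w$ and to the uniform price $\max_V w$. Immediate purchase remains optimal and profit is unchanged. The second observation now gives a PBE. \qed

\subsection{Example~\ref{ex-zero}: Zero profit}

Let $\hat v$ maximize $w$ on $V$. Play has two phases.

The first phase lasts as long as the buyer has never paid a positive price. The seller posts zero prices. At any posted prices, the buyer makes her best static choice among $o$ and the varieties with nonpositive prices. Beliefs follow Bayes' rule where it applies and otherwise stay unchanged.

Paying a positive price, which has probability zero, starts the second phase. From then on the seller is certain that $v=\hat v$ and posts the uniform price $w(\hat v)$. The buyer makes her static choice, resolving ties in the seller's favor.

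In the second phase, prices do not depend on the buyer's choices, and the seller extracts the whole surplus of $\hat v$. Both players therefore act optimally, and every type's payoff is zero. In the first phase, the seller cannot obtain a positive payment, so zero prices are optimal. A buyer who pays a positive price gets less than $w(v)$ today and nothing later. By conforming she gets at least $\delta w(v)/(1-\delta)\ge w(v)$. All her other choices lead to the same continuation payoff, so the static best among them is optimal. Payoffs are bounded and discounted, so the absence of profitable one-shot deviations shows that this is a PBE. Its profit is zero. \qed

\end{document}
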